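# Semialgebraic Certificates for p Until q in Affine Hybrid Systems Can Converge Slower Than Any Computable Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han, Maghenem, and Sanfelice certify the formula $p\,\mathcal U_s q$ for hybrid systems by Lyapunov-like functions, possibly aided by bounds on the flow lengths. We show how complex these functions may have to be. We consider thermostat-like systems with rational data, one linear flow map, one affine jump map, and complementary half-spaces as flow and jump sets. The proposition $p$ defines an invariant box, and $q$ says that the temperature is at most $h$. The formula holds, and has a polynomial certificate, whenever $h$ exceeds a critical level $h^\star$. We prove that the critical levels are exactly the upper semicomputable numbers in $[0,1)$, and that no algorithm approximates them, over all dimensions, within a fixed error smaller than $1/2$. Moreover, for a single system, the best level certified by polynomials of degree $d$, or by continuous semialgebraic functions of complexity $d$, tends to $h^\star$ more slowly than every computable rate. This system can be chosen so that, until $q$ holds, the times between its jumps agree up to any prescribed factor $1+\delta$. For one exact flow length, a linear function suffices.

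## I. Introduction

### A. Background and Motivation

The strong until formula $p\,\mathcal U_s q$ asks that $q$ become true along every solution and that $p$ hold up to then. In [1], it is split into an invariance property and an attractivity property, and both are certified by infinitesimal inequalities on scalar functions. Three kinds of conditions are offered for attractivity: decrease along flows, decrease at jumps, and comparison with a scalar hybrid system that uses approximate flow lengths. It is also suggested in [1, Remark 4.8] that the search for the functions can be automated. We ask how far such a search must go, and how much the flow lengths help.

With affine dynamics and convex polyhedral sets, escape problems are tractable when flows and jumps are not mixed. Termination is decidable for linear loops [3] and even for linear constraint loops over the reals [4]. Escape from a polytope is decidable for linear flows [5], with explicit bounds on the escape time in the compact case [6].

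The classical negative results use many modes or pieces [7], [8]. Recent ones concern stability of nonlinear polynomial vector fields [9], [10]. Lower bounds on the complexity of certificates are known for families of switched linear systems [11] and of polynomial systems [12], and, under a complexity-theoretic hypothesis, for polynomial safety certificates [13].

The systems below have one mode and convex data. They are deterministic, cross their guard transversally, and have a dwell time. To our knowledge, even undecidability of strong until has not been published for this class. We obtain the optimal inapproximability bound, and a lower bound on certificates for one fixed system.

### B. Contributions

We study *affine thermostats*. A temperature $z$ decays until it meets a set point and is then reset, while a linear controller chooses the next set point. The proposition $p$ defines an invariant box and $q_h$ is "$z\le h$". Weak until always holds, so the whole difficulty lies in attractivity. Strong until holds above a critical level $h^\star$ and fails below it.

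- In Section III, we show that each of the three kinds of conditions in [1] yields a function that decreases over a flow-and-jump cycle. Polynomial certificates exist above $h^\star$, and a linear function handles all cycles of any one flow length.
- In Sections IV and V, we construct affine thermostats that carry out a prescribed computation along every solution whose temperature does not tend to zero.
- In Section VI, we prove the main results. Theorem 6.1 identifies the critical levels. Theorem 6.2 gives one system, with flow lengths within a factor $1+\delta$, whose continuous semialgebraic certificates converge more slowly than every computable rate. Theorem 6.3, in which the dimension varies, shows that their complexity has no computable bound even when $h$ is close to $1$ and $h^\star=0$.

Several ingredients come from earlier work. The recursion in Section IV is a multi-stack version of Hooper's method [14]; see also [15], [16]. Stacks are encoded by reals as in [17], [8]. The controller adapts the state-affine realization of polynomial responses [18], and penalties on inconsistent auxiliary variables appear in [9]. Theorem 6.1 is modeled on the characterization of entropies in [19]. Passing from uncomputability to degree bounds by quantifier elimination is standard. The main new step is Section V, where all the branching of a program is produced by one transversal guard and arbitrarily small variations of the flow length.

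Section II contains the definitions, and the Appendix states the external results that we use.

**Notation.** Let $\mathbb N=\{0,1,\dots\}$. We set $\operatorname{sgn}a=1$ for $a\ge0$ and $\operatorname{sgn}a=-1$ otherwise, entrywise for vectors. A real number is *upper semicomputable* if it is the limit of a computable nonincreasing sequence of rationals. A *computable rate* is a computable nonincreasing sequence of positive rationals that tends to zero. Results of [1] are numbered as in its extended arXiv version.

## II. Preliminaries

### A. Hybrid Systems and Until Operators

A hybrid system $\mathcal H=(C,F,D,G)$ flows by $\dot x=F(x)$ in $C$ and jumps by $x^+=G(x)$ from $D$. Solutions are indexed by hybrid times $(t,j)$, as in [2]. A solution is *maximal* if it has no proper extension and *complete* if its domain is unbounded.

Let $P$ and $Q$ be the sets on which $p$ and $q$ hold. As in [1], $p\,\mathcal U_s q$ is satisfied for $\mathcal H$ if every maximal solution from $P\cup Q$ is in $Q$ at some hybrid time and in $P$ at all earlier ones. The weak version $p\,\mathcal U_w q$ also accepts solutions that never leave $P$.

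### B. Affine Thermostats

**Definition 2.1 (Affine thermostat).** An *affine thermostat with cap $s$* is a hybrid system with state $x=(z,\theta,y)\in\mathbb R\times\mathbb R\times\mathbb R^N$ of the form

$$
\begin{array}{llll}
\dot z=-2z, & \dot\theta=0, & \dot y=Ay & \quad x\in C:=\{z\ge\theta\},\\
z^+=1, & \theta^+=s-\beta^\top y, & y^+=By+b & \quad x\in D:=\{z\le\theta\},
\end{array}
\tag{1}
$$

such that

- (A1) $s,\beta,A,B,b$ are rational, $0<s<1$, and $\beta\ge0$ entrywise;
- (A2) $A$ is diagonalizable with nonpositive integer eigenvalues;
- (A3) $e^{At}$, $t\ge0$, and $y\mapsto By+b$ map $[0,1]^N$ into itself.

For a *level* $h\in(0,s)$, the propositions $p$ and $q_h$ are given by

$$
P:=[0,1]\times\Big[s-\sum_i\beta_i,\ s\Big]\times[0,1]^N,\qquad Q_h:=\{z\le h\}.
$$

These data satisfy the standing assumptions of [1]. The following facts are immediate from (1).

- The box $P$ is forward invariant. Hence $p\,\mathcal U_w q_h$ is satisfied.
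- Maximal solutions from $P$ are complete. They are unique when $z>0$ initially, and then meet the guard $z=\theta$ transversally.
- After a jump that sets $\theta>0$, the solution flows for exactly $\frac12\ln(1/\theta)\ge\frac12\ln(1/s)$ units of time.
- Along a maximal solution with finitely many jumps, $z\to0$.

**Definition 2.2 (Critical level).** The *critical level* is

$$
h^\star:=\sup_\phi\ \inf_{(t,j)\in\operatorname{dom}\phi} z(t,j)\ \in[0,s],
$$

where $\phi=(z,\theta,y)$ ranges over the maximal solutions from $P$.

Thus $p\,\mathcal U_s q_h$ is satisfied for $h>h^\star$ and is not satisfied for $h<h^\star$.

## III. Characterizing $p\,\mathcal U_s q$ using Cycle Certificates

### A. Cycle Certificates

Let $P_1:=P\cap\{z=1\}$ and $Z_h:=P_1\cap\{\theta>h\}$. The solution from $x\in Z_h$ flows in $P\setminus Q_h$ and then jumps to a point $R(x)\in P_1$. We call this a *cycle*. Its flow length lies in

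$$
\big[\tfrac12\ln(1/s),\ \tfrac12\ln(1/h)\big].
\tag{2}
$$

By (A2), $e^{At}$ is a polynomial in $e^{-t}$ with rational matrix coefficients. At the end of the flow, $e^{-t}=\sqrt\theta$. Hence $R$ is continuous and semialgebraic over $\mathbb Q$.

**Definition 3.1 (Cycle certificate).** A *cycle certificate for the level $h$* is a continuous function $v:P_1\to\mathbb R$ with $v(R(x))<v(x)$ for all $x\in Z_h$. It has *complexity at most $d$* if its graph is defined in $P_1\times\mathbb R$ by a Boolean combination of sign conditions on at most $d$ real polynomials of degree at most $d$.

Polynomials of degree at most $d$ have complexity at most $d$. No bound is placed on their coefficients.

**Lemma 3.2 (Soundness).** *If $h<h^\star$, then $Z_h$ contains an infinite orbit of $R$, and there is no cycle certificate for the level $h$.*

*Proof.* Some maximal solution satisfies $z\ge h'$ throughout, with $h'>h$. It jumps infinitely often. Its states after jumps form an orbit of $R$ in the compact set $P_1\cap\{\theta\ge h'\}\subset Z_h$. For a cycle certificate $v$, the function $v-v\circ R$ would have a positive minimum on this set. This is impossible because $v$ is bounded. ∎

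**Example 3.3 (One controller state).** Take $\dot y=-y$, $y^+=1$, and $\theta^+=(1-y)/2$. There is a periodic solution with $\theta=1/4$, so $h^\star\ge1/4$. For $v=\theta-y/2$ and $\theta>1/4$,

$$
v(R(x))-v(x)=\tfrac12y(1-\sqrt\theta)-\theta<0 .
$$

Hence $h^\star=1/4$, and a linear certificate is optimal. △

### B. From the Conditions in [1] to Cycle Certificates

In the following conditions, $v$ is $\mathcal C^1$ near $P\setminus Q_h$, and the flows and jumps are those in $P\setminus Q_h$.

- (C1) $\langle\nabla v,F\rangle<0$ along flows and $v\circ G\le v$ at jumps.
- (C2) $\langle\nabla v,F\rangle\le0$ along flows and $v\circ G<v$ at jumps.
- (C3) $\langle\nabla v,F\rangle\le f_c(v)$ along flows and $v\circ G\le f_d(v)$ at jumps, with $f_c$ locally Lipschitz and $f_d$ nondecreasing. Also, $v\ge r$ on $P\setminus Q_h$ for some constant $r$. Finally, consider the scalar system that flows by $f_c$ for durations in a set $\mathcal I$ and jumps by $f_d$, where $\mathcal I$ contains the flow lengths of all cycles. Its maximal solutions from $v(P\setminus Q_h)$ eventually stay below $r$.

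Each sufficient condition for strong until in [1, Section VI] includes one of these.

The conditions based on eventual conditional invariance [1, Theorems 6.5, 6.8, 6.9] use a comparison equation $\dot u=f_c(u)$ or $u^+=f_d(u)$. For at least one of the two, the solution starting at the value $v(x)$ must fall below that value at every flow point, respectively jump point, $x\in P\setminus Q_h$. Scalar flows are monotone in time and $f_d$ is nondecreasing. So $f_c(v(x))<0$, respectively $f_d(v(x))<v(x)$, which gives (C1) or (C2).

The conditions based on finite-time attractivity [1, Theorems 6.11, 6.13, 6.14] contain (C1) or (C2) explicitly. Condition (C3) is that of the approximate flow length result [1, Theorem 6.10], with convergence read as in [1, Theorem 4.14], from which that result is derived.

**Lemma 3.4.** *Under any of (C1)–(C3), the restriction of $v$ to $P_1$ is a cycle certificate for the level $h$.*

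*Proof.* For (C1) and (C2), note that a cycle contains a jump and a flow of positive length.

Assume (C3), and suppose that $v(R(x))\ge v(x)=:u_0$ for a cycle of flow length $T$. Consider the scalar solution from $u_0$ that jumps every $T$ units of time. By the comparison lemma, it either escapes to $+\infty$ or has a value at least $v(R(x))\ge u_0$ after its first jump. The scalar flow and $f_d$ preserve order, so the same alternative holds in every later period. Since $u_0\ge r$, this contradicts (C3). ∎

A lower bound on the complexity of cycle certificates therefore applies to all these results of [1], whatever the comparison functions are.

### C. Existence of Certificates

**Proposition 3.5 (Polynomial certificates).** *For an affine thermostat and a level $h>h^\star$, there is a polynomial $U$ with $U\ge1$ on $P$ and*

$$
\langle\nabla U,F\rangle\le-1\ \text{ on } C\cap P\cap\{z\ge h\},\qquad U\circ G\le U-1\ \text{ on } D\cap P.
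\tag{3}
$$

*In particular, $U$ is a cycle certificate for the level $h$, and the hypotheses of [1, Theorem 6.5] hold with both functions equal to $U$.*

*Proof.* Restrict the flow and jump sets to the two compact sets in (3). A complete solution of the restricted system would have a jump, and would satisfy $z\ge h$ from that jump on. This contradicts $h>h^\star$. So all solutions are bounded and none is complete.

Any point $x_o\notin P$ is therefore globally pre-asymptotically stable for the restricted system, since no solution starts near it. Lemma A.1 gives a smooth $V$ with a positive minimum on $P$. A large multiple of $V$ satisfies all the required inequalities strictly. So does a sufficiently close polynomial approximation in the $\mathcal C^1$ norm on $P$.

For the last claim, take $f_c=-1$, $f_d(u)=u-1$, and $r_1=r_2=1$ in [1, Theorem 6.5]. Its item 4c) holds because of the dwell time and because $U\ge1$ on $P$. Its items 5) and 6) hold because the flow is linear and $\partial C\subset D$. ∎

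Define the *best level certified with complexity $d$* by

$$
h_d:=\inf\big(\{s\}\cup\{h\in(0,s): h\text{ has a cycle certificate of complexity at most }d\}\big).
$$

**Proposition 3.6 (Convergence).** *For every affine thermostat, $h_d$ is an algebraic number that can be computed from $d$ and the data. The sequence $(h_d)$ is nonincreasing and tends to $h^\star$.*

*Proof.* For a given $d$, there are finitely many Boolean patterns of sign conditions, each with finitely many real coefficients. The statement that some coefficients define the graph of a cycle certificate for $h$ is a first-order formula in $h$ over the reals, with rational coefficients. Lemma A.2 gives the first claim. The second follows from Lemma 3.2 and Proposition 3.5. ∎

For one exact flow length, the classical separation argument gives degree one.

**Proposition 3.7 (Exact flow length).** *Let $F$ and $G$ be affine, let $C$ and $D$ be closed and convex, and let $K$ be a compact convex set in which no complete solution stays. For each $T\ge0$, some linear function decreases by at least $1$ over every solution in $K$ that consists of a flow of length $T$ followed by a jump.*

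*Proof.* The initial points of these solutions form a compact convex set $Z$, which we may assume nonempty. The final point is an affine function $R_T$ of the initial point. A fixed point of $R_T$ in $Z$ would give a complete solution in $K$. Hence the compact convex set $\{R_T(x)-x:x\in Z\}$ misses the origin, and some linear function is at most $-1$ on it. ∎

This applies to affine thermostats with $K=P\cap\{z\ge h\}$ and $h>h^\star$.

## IV. Computations Performed from Every Initial Condition

An until formula quantifies over all initial conditions in $P$. A computation embedded in the system must therefore take place even when it is not initialized.

### A. Stack Machines

A *stack machine* has $k$ stacks, each holding an infinite sequence over $\{\pm1\}$. Let $\sigma\in\{\pm1\}^k$ be the vector of top symbols. In one step, the top symbol of stack $i$ is replaced by a finite, possibly empty, word $u_i(\sigma)$. Every configuration starts an infinite run.

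A configuration is *emitting* if $\sigma$ belongs to a specified set $E$. An *$r$-pattern* is an $r$-tuple of finite words. A configuration *displays* the pattern if it is emitting and its first $r$ stacks begin with these words.

**Lemma 4.1 (Unavoidable outputs).** *From a program for a sequence $\pi_0,\pi_1,\dots$ of $r$-patterns, one can compute a stack machine such that*

1. *every run displays every $\pi_j$;*
2. *in some run, every emitting configuration displays some $\pi_j$.*

*Proof.* Stacks operated in parallel provide larger alphabets. Stacks whose tops are always overwritten provide a finite control, with unused codes treated as aliases of used ones. We may therefore describe machines by programs whose instructions each take a bounded number of steps.

Two stacks simulate a Turing tape. So there are a stack machine $\mathcal M_0$ and a vector $\sigma^0$ with the following property. From any configuration with top vector $\sigma^0$, the run of $\mathcal M_0$ never exposes the symbols initially below the tops, displays every $\pi_j$, and displays some $\pi_j$ whenever it is emitting. The times of these events do not depend on the unexposed symbols.

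The new machine has the stacks of $\mathcal M_0$, called work stacks, together with a history stack, a return stack, and two stacks over $\{1,\#\}$. A control bit records which of the last two is currently named $S$ and which $S'$. We use four instructions.

- `Step` pushes the top vector of the work stacks on the history stack and performs one step of $\mathcal M_0$. If the result is emitting for $\mathcal M_0$, the control passes through an emitting state. The new machine is emitting only in such states.
- `Undo` pops a vector $\sigma$ from the history stack. From each work stack $i$, it removes as many symbols as $\mathcal M_0$ writes on reading $\sigma$, and then pushes $\sigma_i$.
- `Call` pushes its line number, 2 or 3, on the return stack, exchanges the names $S$ and $S'$, and goes to line 1.
- `Return` exchanges the names, pops the return stack, and resumes just after the indicated `Call`.

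The program is the following.

```
1  push # on S'; push σ⁰ on the work stacks
2  while top(S)  = 1: { Call; pop S; push 1 on S'; Step }
3  while top(S') = 1: { Undo; pop S'; Call; push 1 on S }
4  pop S'; pop each work stack; Return
```

The *budget* of a call is the number of leading ones of $S$ when it enters line 1.

A call with finite budget $n$ performs the first $n$ steps of $\mathcal M_0$ from $\sigma^0$, and returns with all stacks restored. This follows by induction on $n$: its nested calls have budgets $0,\dots,n-1$ in line 2 and $n-1,\dots,0$ in line 3, so they have no net effect. Similarly, a call with infinite budget performs all steps of $\mathcal M_0$. Starting at line 1 with $S=111\cdots$ proves item 2.

For item 1, it suffices to show that the budgets of the calls executed in a run have no finite bound. Suppose they do. Then every executed call returns with no net effect, and we may regard it as an empty instruction.

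Consider the activation of the program in progress at the start of the run. Its loop in line 2 ends, because the budget grows with each pass. Its loop in line 3 ends, because after one complete pass $S'$ has finitely many leading ones, and each pass removes one. So it returns, and another activation resumes just after one of the two calls. The same argument applies to that activation. There are thus infinitely many such resumptions.

Let $n$ be the number of leading ones of $S'$ at a resumption.

- If the resumption is in line 2, then line 3 is entered with at least $n+1$ leading ones on $S'$, and all of them are transferred to $S$.
- If it is in line 3, then a one is pushed on $S$, and $n$ more are transferred to $S$.

In both cases, if $n\ge1$, a call with budget at least $n-1$ is executed. In particular, $n$ is finite. The activation then returns with at least $n+1$ leading ones on $S$, and this stack is $S'$ at the next resumption. Hence $n$ tends to infinity along the resumptions, contradicting the bound on the budgets. ∎

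### B. Encoding Stacks by Real Numbers

**Lemma 4.2.** *Let $\varepsilon=2^{-r}$ with $r\ge3$. Let $J_0,J_1,\dots$ be a computable sequence of nonempty open subintervals of $(0,1)$ with rational endpoints. One can compute $k$ and polynomial maps $f:\mathbb R^{2k}\to\mathbb R^k$, $o:\mathbb R^{2k}\to\mathbb R$, and $g:\mathbb R^k\to\mathbb R$ with rational coefficients such that the following hold for $X:=\{g\ge0\}$ and the iteration $\zeta^+=f(\zeta,\operatorname{sgn}\zeta)$ with output $o(\zeta,\operatorname{sgn}\zeta)$.*

1. *$g\le1$ everywhere. On $X$, we have $\big||\zeta_i|-1\big|\le2\varepsilon$ for all $i$, and the output is at most $1+2\varepsilon$.*
2. *Along every infinite orbit in $X$, the output visits every $J_j$.*
3. *Along some infinite orbit, $g\ge1-\varepsilon$ and the output stays in $\{1\}\cup\bigcup_jJ_j$.*

*Proof.* For $a\in\mathbb R$, let $\tau(a):=(a-\operatorname{sgn}a)/\varepsilon$, and call $(\operatorname{sgn}\tau^n(a))_{n\ge0}$ the *code* of $a$. For every $l$,

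$$
a=\sum_{n<l}\operatorname{sgn}(\tau^n(a))\,\varepsilon^n+\varepsilon^l\tau^l(a).
\tag{4}
$$

If $|a|\le2$, then $|\pm1+\varepsilon a|\le2$, and the code of $\pm1+\varepsilon a$ is that of $a$ with $\pm1$ pushed on top. If $|a|>2$, then $\tau(a)$ has the sign of $a$ and $|\tau(a)|>2$, so the code of $a$ is constant.

Write the midpoint of $J_j$ as $\sum_{n\ge1}\eta_n2^{-n}$ with $\eta_n=\pm1$. Choose $l$ such that $3\varepsilon^l$ is less than half the length of $J_j$. Let $\pi_j$ consist of the words

$$
(\eta_i,\ \eta_{r+i},\ \dots,\ \eta_{(l-1)r+i},\ +1,\ -1),\qquad i=1,\dots,r.
$$

If the codes of $\zeta_1,\dots,\zeta_r$ begin with these words, then the final sign change forces $|\tau^l(\zeta_i)|\le2$. By (4), $\sum_{i\le r}2^{-i}\zeta_i$ is then within $3\varepsilon^l$ of the midpoint, so

$$
\sum_{i\le r}2^{-i}\zeta_i\in J_j.
\tag{5}
$$

Apply Lemma 4.1 to these patterns. For $\sigma\in\{\pm1\}^k$ and $u_i(\sigma)=(\omega_0,\dots,\omega_{n-1})$, set

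$$
f_i(\zeta,\sigma):=\sum_{j<n}\omega_j\varepsilon^j+\varepsilon^{n-1}(\zeta_i-\sigma_i),\qquad
o(\zeta,\sigma):=\begin{cases}\sum_{i\le r}2^{-i}\zeta_i&\sigma\in E,\\ 1&\sigma\notin E.\end{cases}
$$

Extend both to polynomials by multilinear interpolation in $\sigma$. Choose an integer $n_0\ge1$ with $k(5/6)^{2n_0}\le\varepsilon$, and set

$$
g(\zeta):=1-\sum_{i=1}^k\Big(\frac{\zeta_i^2-1}{3\varepsilon}\Big)^{2n_0}.
$$

On $X$, we have $|\zeta_i^2-1|\le3\varepsilon$. So $|\zeta_i|\ge1/2$ and $\big||\zeta_i|-1\big|\le2\varepsilon$. Item 1 follows.

In particular, $|\tau(\zeta_i)|\le2$ on $X$. Hence the codes along an orbit in $X$ form a run of the machine. Lemma 4.1 and (5) give item 2.

For item 3, take the run in item 2 of Lemma 4.1, and represent each stack $(\xi_n)_{n\ge0}$ by $\sum_n\xi_n\varepsilon^n$. This gives an orbit whose codes are that run, so its outputs are as required by (5). Along it, $\big||\zeta_i|-1\big|\le8\varepsilon/7$. Thus $|\zeta_i^2-1|\le5\varepsilon/2$ and $g\ge1-\varepsilon$. ∎

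## V. Realizing Computations using Flow Lengths

In (1), the temperature decays like $e^{-2t}$, while the controller can measure $e^{-t}$. A flow thus extracts the square root of the set point. If the set point is a square, the result is an absolute value. The difference of two absolute values then gives an exact sign:

$$
|a+\varepsilon|-|a|=\varepsilon\operatorname{sgn}a\qquad\text{when }|a|>\varepsilon.
\tag{6}
$$

For $a$ near $1$ or near $-1$, both absolute values are near $1$. The sign is therefore obtained with almost constant flow lengths.

### A. A Scalar Recurrence

**Proposition 5.1.** *Let $s\in(0,1)$ be rational, and let $s>\ell_0\ge\ell_1\ge\dots\ge0$ be a computable sequence of rationals with limit $\ell$. One can compute $m$ and a polynomial $\Phi\in\mathbb Q[w_1,\dots,w_m]$, with $\Phi<s$ on $[0,1]^m$, such that the recurrence*

$$
w_{n+m}^2=\Phi(w_n,\dots,w_{n+m-1}),\qquad w_n\in[0,1],\quad n\ge1,
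\tag{7}
$$

*has the following properties.*

1. *Every infinite solution satisfies $\inf_nw_n^2\le\ell$.*
2. *Some infinite solution satisfies $w_n^2>\ell$ for all $n$.*

*Proof.* Choose a rational $c>0$ and $\varepsilon=2^{-r}\le1/8$ with

$$
\ell_0<c^2(1-3\varepsilon)^2,\qquad c^2(1+3\varepsilon)^2<s.
\tag{8}
$$

Apply Lemma 4.2 with $J_j:=(\ell_j/c^2,\ \ell_j/c^2+\varepsilon2^{-j})$. Choose a rational $\kappa>0$ such that $\kappa|\zeta_i|\le c\varepsilon$ and $\kappa|f_i(\zeta,\sigma)|\le c\varepsilon$ on $X\times\{\pm1\}^k$, for all $i$.

*Step 1: Frames.* Let $L:=3k+2$ and $\lambda:=2L+1$. A *frame* is a block $(a_0,\dots,a_{2L})\in[0,1]^\lambda$. We read from it the affine quantities

$$
\zeta_i:=\frac{a_i-c}{\kappa},\qquad \sigma_i:=\frac{a_{2k+1+i}-a_{k+1+i}}{c\varepsilon},\qquad i=1,\dots,k.
$$

A superscript $-$ refers to the preceding frame. The *frame equations* are $a_\nu^2=\Phi_\nu$, where $\Phi_\nu$ is given below and $1\le i\le k$.

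| Slot $\nu$ | $\Phi_\nu$ |
|---|---|
| $0$ | $(a_0^-)^2$ |
| $i$ | $\big(c+\kappa f_i(\zeta^-,\sigma^-)\big)^2$ |
| $k+1$ | $c^2g(\zeta)$ |
| $k+1+i$ | $c^2\zeta_i^2$ |
| $2k+1+i$ | $c^2(\zeta_i+\varepsilon)^2$ |
| $L$ | $c^2o(\zeta,\sigma)$ |
| $L+1,\dots,2L$ | $c^2(1-\varepsilon)^2$ |

Each $\Phi_\nu$ depends only on earlier entries. The equation of slot $k+1$ forces $\zeta\in X$. The next $2k$ equations then force $\sigma=\operatorname{sgn}\zeta$, by (6). Since $c+\kappa f_i>0$ at such points, the equations of slots $1,\dots,k$ in the next frame say that its vector $\zeta$ is the successor under the iteration of Lemma 4.2.

Slot $0$ and slots $L+1,\dots,2L$ are *markers*, with nominal values $c$ and $c(1-\varepsilon)$, respectively. For each nonzero residue modulo $\lambda$, either it or its negative belongs to $\{L+1,\dots,2L\}$. This gives the following property.

(M) For any two different ways of cutting a sequence into frames, any $\lambda$ consecutive positions include one that is a marker in both, with different nominal values.

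*Step 2: Windows.* Let $m:=2\lambda$. For $\nu\in\{0,\dots,2L\}$, label the entries of a window $W\in[0,1]^m$ by slots so that the next entry would be slot $\nu$. The window contains the whole preceding frame and slots $0,\dots,\nu-1$ of the current one. Hence $\Phi_\nu$ is a polynomial in $W$.

The *residuals* for this labeling are the following polynomials in $W$:

- each marker entry minus its nominal value;
- $a_\mu^2-\Phi_\mu$, for each non-marker entry whose equation involves only entries of $W$.

Let $I_\nu\subset\mathbb Q[W]$ be the ideal they generate, and let $e_\nu$ be the sum of their squares. We claim that, on $[0,1]^m$,

$$
e_\nu(W)=0\quad\Longrightarrow\quad\Phi_\nu(W)\le c^2(1+3\varepsilon)^2<s.
\tag{9}
$$

For marker slots this is clear. For $1\le\nu\le k$, the preceding frame has $\zeta^-\in X$ and $\sigma^-=\operatorname{sgn}\zeta^-$, so the choice of $\kappa$ applies. For $\nu=k+1$, use $g\le1$. For $k+1<\nu\le L$, the current frame has $\zeta\in X$, and also $\sigma=\operatorname{sgn}\zeta$ if $\nu=L$. Item 1 of Lemma 4.2 then applies.

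*Step 3: One polynomial for all slots.* By (M), the sum of any two of the ideals $I_\nu$ contains a nonzero constant. So the ideals $I_\nu^2$ are pairwise comaximal. The Chinese remainder theorem, whose usual proof is constructive here, gives $\Psi\in\mathbb Q[W]$ with $\Psi-\Phi_\nu\in I_\nu^2$ for all $\nu$. Consequently, there is $K_0$ with $|\Psi-\Phi_\nu|\le K_0e_\nu$ on the cube, for all $\nu$. For a positive integer $K$, define

$$
\Phi:=\Psi-K\prod_{\nu=0}^{2L}e_\nu .
$$

Then $\Phi=\Phi_\nu$ wherever $e_\nu=0$.

Let $\gamma:=(c\varepsilon/2)^2$. By (M), at most one of the numbers $e_\nu(W)$ is smaller than $\gamma$. Thus, if $\nu$ minimizes $e_\nu(W)$,

$$
\Phi(W)\le\Phi_\nu(W)-(K\gamma^{\lambda-1}-K_0)\,e_\nu(W).
$$

For large $K$, the following therefore hold for all $W\in[0,1]^m$ and every minimizing $\nu$:

$$
\Phi(W)<s,\qquad \Phi(W)\le\Phi_\nu(W)-e_\nu(W),\qquad \Phi(W)\ge0\ \Rightarrow\ e_\nu(W)<\gamma.
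\tag{10}
$$

For the first inequality, note that (9) bounds $e_\nu$ away from zero on the compact set where $\Phi_\nu\ge s$. The last implication uses boundedness of $\Phi_\nu$. A suitable $K$ can be found by Lemma A.2.

*Step 4: Proof of item 1.* Consider an infinite solution of (7). Every window has $\Phi\ge0$, so by (10) it has a unique label $\nu$ with $e_\nu<\gamma$. Its markers are then within less than $c\varepsilon/2$ of their nominal values. Consecutive windows share $m-1\ge\lambda$ entries. By (M), their labels advance by one modulo $\lambda$. The sequence is thus cut consistently into frames.

Let $W_t$ be the successive windows with label $0$, and let $\mu_t$ be the entry following $W_t$. By (10),

$$
0\le\mu_t^2\le\mu_{t-1}^2-e_0(W_t).
$$

Hence $e_0(W_t)\to0$.

By compactness, some subsequence of the shifts of the solution by whole frames, with shifts tending to infinity, converges entrywise. In the limit, $e_0$ vanishes on every pair of consecutive frames. By Step 1, the limit frames encode an infinite orbit in $X$. By Lemma 4.2, for every $j$, some limit frame has $a_L^2\in c^2J_j$, and so $a_L^2<\ell_j+2^{-j}$. Some entry of the original solution satisfies the same strict inequality. Letting $j\to\infty$ proves item 1.

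*Step 5: Proof of item 2.* Encode the orbit in item 3 of Lemma 4.2 by frames, with nominal markers and $a_i=c+\kappa\zeta_i$. Give slots $k+1,\dots,L$ the nonnegative values prescribed by the frame equations.

Each entry lies in $[c(1-3\varepsilon),c(1+3\varepsilon)]$ or has its square in some $c^2J_j$. By (8), all squares lie in $(\ell,s)$. Every window has $e_\nu=0$ for its label, so $\Phi=\Phi_\nu$ there and (7) holds. ∎

### B. The Linear Controller

**Proposition 5.2.** *Let $s\in(0,1)$ be rational, and let $\Phi\in\mathbb Q[w_1,\dots,w_m]$ satisfy $\Phi<s$ on $[0,1]^m$. One can compute an affine thermostat with cap $s$ such that the following hold.*

1. *If a solution from $P$ has infinitely many jump times $t_1<t_2<\cdots$, then $w_j:=e^{-(t_{j+1}-t_j)}$ solves (7), and $z=w_j^2$ just before jump $j+1$.*
2. *For every positive solution of (7), there is a complete solution from $P_1$ whose successive flows end at $z=w_{m+1}^2,w_{m+2}^2,\dots$.*

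*Proof.* By Lemma A.3, we can compute $M$ and rationals $\beta_\alpha\ge0$ with

$$
s-\Phi(w)=\sum_{\alpha\in\{0,\dots,M\}^m}\beta_\alpha\prod_{n=1}^mw_n^{\alpha_n}(1-w_n)^{M-\alpha_n}.
\tag{11}
$$

Introduce a controller state $y_{\alpha;a,n}$ for every word $\alpha$ of length less than $m$ over $\{0,\dots,M\}$ and all $a,n\in\mathbb N$ with $a+n\le M$. Write $Y_\emptyset:=1$ and $Y_{\alpha a}:=y_{\alpha;a,M-a}$, where $\alpha a$ denotes concatenation. Define

$$
\dot y_{\alpha;a,n}=-(a+n)\,y_{\alpha;a,n}+n\,y_{\alpha;a,n-1},
$$

$$
y_{\alpha;a,n}^+=\begin{cases}Y_\alpha&n=0,\\0&n>0,\end{cases}
\qquad\quad
\theta^+=s-\sum_{|\alpha|=m}\beta_\alpha Y_\alpha ,
$$

where the last term of the flow equation is absent for $n=0$.

The flow matrix is block diagonal. Each block is triangular with distinct nonpositive integer diagonal entries, which gives (A2). The off-diagonal entries are nonnegative and the row sums are nonpositive, so the flow preserves the unit cube. A jump sets each controller state to $0$, to $1$, or to another controller state. Hence (A3) holds.

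Suppose that a jump is followed by a flow of length $t$, and let $w=e^{-t}$. Differentiation shows that

$$
y_{\alpha;a,n}=Y_\alpha^{\rm old}\,w^a(1-w)^n ,
$$

where $Y_\alpha^{\rm old}$ is the value just before the jump. By induction, just before jump $j+1$,

$$
Y_\alpha=\prod_{n=1}^{i}w_{j-i+n}^{\alpha_n}(1-w_{j-i+n})^{M-\alpha_n}\qquad\text{for }|\alpha|=i\le\min\{j,m\},
$$

whatever the initial condition was. For $j\ge m$, (11) shows that this jump sets $\theta=\Phi(w_{j-m+1},\dots,w_j)$. The next flow ends when $z=w_{j+1}^2=\theta$. This proves item 1.

For item 2, start the controller alone at $y=0$. For $j=1,\dots,m$, apply its jump map and then its flow for time $-\ln w_j$. Finally, apply $G$. The resulting point lies in $P_1$, and the computation above shows that the solution from it is as required. ∎

## VI. Lower Bounds for Certifying $p\,\mathcal U_s q$

### A. The Possible Critical Levels

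**Theorem 6.1 (Critical levels).** *Let $s\in(0,1)$ be rational, and let $s>\ell_0\ge\ell_1\ge\dots\ge0$ be a computable sequence of rationals with limit $\ell$. From $s$ and a program for the sequence, one can compute an affine thermostat with cap $s$ and $h^\star=\ell$ such that, for every level $h$,*

$$
p\,\mathcal U_s q_h\ \text{is satisfied}\quad\Longleftrightarrow\quad h>\ell .
$$

*The critical levels of affine thermostats are exactly the upper semicomputable numbers in $[0,1)$.*

*Proof.* Apply Proposition 5.2 to the polynomial of Proposition 5.1. A maximal solution from $P$ with finitely many jumps has $z\to0$. One with infinitely many jumps has $\inf z\le\ell$, by item 1 of both propositions. By item 2 of both, some complete solution from $P$ has $z>\ell$ at all times. This proves the first claim.

It follows that every upper semicomputable number in $[0,1)$ is a critical level. Conversely, every critical level is upper semicomputable by Proposition 3.6. ∎

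### B. One System with Almost Constant Flow Lengths

**Theorem 6.2 (Convergence slower than every computable rate).** *For every $\delta>0$, there is an affine thermostat with cap $1/2$ and $0<h^\star<1/2$ that has the following properties.*

1. *For every level $h$, the formula $p\,\mathcal U_s q_h$ is satisfied if and only if $h>h^\star$, and it then has a polynomial certificate as in Proposition 3.5. The set of rational levels at which it is satisfied is undecidable.*
2. *For every level $h>h^\star$, the time between two consecutive jumps that occur before $Q_h$ is reached lies in $[T,(1+\delta)T]$, where $T=\frac12\ln2$.*
3. *For every computable rate $(\rho_d)$ and all sufficiently large $d$,*
$$
h_d>h^\star+\rho_d .
$$
*Thus the true formula $p\,\mathcal U_s q_{h^\star+\rho_d}$ has no cycle certificate of complexity at most $d$. In particular, no polynomial of degree at most $d$ satisfies any of (C1)–(C3) at this level.*
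4. *For every computable rate $(\rho_d)$ and all sufficiently large $d$, some solution from $P$ jumps $d$ times before reaching $Q_{h^\star+\rho_d}$.*

*Proof.* Choose positive rationals $a_1,a_2$ with $2^{-(1+\delta)}<a_1-a_2<a_1<1/2$. Let $\Omega_j\uparrow\Omega$ be as in Lemma A.4. Apply Theorem 6.1 with $s=1/2$ and $\ell_j:=a_1-a_2\Omega_j$. Then $h^\star=a_1-a_2\Omega$.

Item 2 follows from (2). Item 3 follows from Proposition 3.6, Lemma A.5, and Lemma 3.4.

The first sentence of item 1 follows from Theorem 6.1 and Proposition 3.5. A decision procedure for rational levels would make $h^\star$ computable. The constant sequence $h^\star$ would then contradict Lemma A.5.

For item 4, let $\hat h_d$ be the infimum of those $h\in(0,s]$ for which no point $x$ satisfies $x,R(x),\dots,R^{d-1}(x)\in Z_h$. The sequence $(\hat h_d)$ is nonincreasing, and it is computable by Lemma A.2. By Lemma 3.2, $\hat h_d\ge h^\star$. For $h>h^\star$, the bounded function $U$ in (3) bounds the number of consecutive cycles. Hence $\hat h_d\to h^\star$. Lemma A.5 gives $\hat h_d>h^\star+\rho_d$ for large $d$, which proves item 4. ∎

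For instance, the gap $h_d-h^\star$ eventually exceeds $1/\log\log\log d$. By Proposition 3.7, at every level above $h^\star$, the cycles of any single flow length admit a linear decreasing function. The obstruction comes from handling an arbitrarily short interval of lengths with one function.

### C. Formulas that Hold with a Large Margin

The levels in item 3 of Theorem 6.2 approach $h^\star$. If the system is allowed to vary, no such proximity is needed.

**Theorem 6.3 (Large margins).** *Fix rationals $0<h<h'<s<1$, and consider affine thermostats with cap $s$ and arbitrary dimension.*

1. *No algorithm distinguishes those with $h^\star=0$ from those with $h^\star=h'$.*
2. *There is no computable function $\Lambda:\mathbb N\to\mathbb N$ such that every such system with $h^\star=0$ and description length $n$ has a cycle certificate for the level $h$ of complexity at most $\Lambda(n)$.*

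*Consequently, for no fixed $e<1/2$ can an algorithm approximate $h^\star$ within $e$ for all affine thermostats.*

*Proof.* Given a Turing machine, let $\ell_j:=0$ if it halts within $j$ steps, and $\ell_j:=h'$ otherwise. Theorem 6.1 effectively produces a system with $h^\star=0$ if the machine halts and $h^\star=h'$ if it does not. This proves item 1.

Suppose that $\Lambda$ exists. By Lemma A.2, we can decide whether this system has a cycle certificate for $h$ of complexity at most $\Lambda(n)$. It has one if the machine halts. It has none otherwise, by Lemma 3.2. This would decide the halting problem, so item 2 holds.

For the last claim, apply item 1 with $h'>2e$. ∎

The constant $1/2$ is optimal, since the answer $1/2$ is always within $1/2$ of $h^\star$. Taking $h$ close to $s$ makes the interval (2) as narrow as desired in this theorem too.

**Remark 6.4 (Scope).** The dimensions in the construction are large, and we have not tried to reduce them. The margin in Theorem 6.3 concerns the level in $q_h$. We make no claim about margins with respect to perturbations of $F$ and $G$, or about certificates that are not semialgebraic.

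## VII. Conclusion

For affine thermostats, the conditions of [1] are met by polynomials at every level above the critical one. No computable degree bound or convergence rate can be added to this statement, even if continuous semialgebraic functions are allowed and the flow lengths are known to any fixed positive tolerance. The smallest dimension in which a critical level can be uncomputable remains open.

## Appendix

### A. Auxiliary Results

**Lemma A.1 (Converse Lyapunov theorem [20], [2, Chapter 7]).** *Let $C$ and $D$ be closed, and let $F$ and $G$ be continuous. Let a compact set $\mathcal A$ be globally pre-asymptotically stable; that is, it is stable, all solutions are bounded, and all complete solutions converge to it. Then there is a smooth $V:\mathbb R^n\to[0,\infty)$, positive outside $\mathcal A$, with $\langle\nabla V,F\rangle\le-V$ on $C$ and $V\circ G\le e^{-1}V$ on $D$.*

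**Lemma A.2 (Tarski–Seidenberg; see [21]).** *From a first-order formula over $(\mathbb R,+,\cdot,<)$ with rational coefficients, one can compute an equivalent quantifier-free formula. In particular, sentences are decidable, and the infimum of a nonempty bounded subset of $\mathbb R$ defined by such a formula is an algebraic number computable from the formula.*

**Lemma A.3 (Positivity on the cube [22]).** *A polynomial that is strictly positive on $[0,1]^m$ is a nonnegative combination of products of the polynomials $w_n$ and $1-w_n$.*

Multiplying the terms by powers of $w_n+(1-w_n)$ gives the form (11) for all large $M$. The products in (11) form a basis of the polynomials of degree at most $M$ in each variable. So a rational polynomial has rational coefficients in this basis, and a suitable $M$ can be found by search.

**Lemma A.4 (Chaitin, Solovay; see [23, Chapter 6]).** *There is a computable nondecreasing sequence of rationals $\Omega_j\ge0$ with limit $\Omega\in(0,1)$ such that, for every computable sequence of rational open intervals of finite total length, $\Omega$ belongs to only finitely many of the intervals.*

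The following is a standard consequence.

**Lemma A.5.** *Let $\ell=a_1-a_2\Omega$ with $a_1,a_2$ rational and $a_2>0$. Let $(g_d)$ be a nonincreasing, uniformly computable sequence of reals with limit $\ell$, and let $(\rho_d)$ be a computable rate. Then $g_d>\ell+\rho_d$ for all sufficiently large $d$.*

*Proof.* Let $d_n$ be the least $d$ with $\rho_d\le2^{-n}$. This sequence is computable, nondecreasing, and unbounded. Compute a rational $\chi_n$ within $2^{-n}$ of $g_{d_{n+1}}$.

If $g_d\le\ell+\rho_d$ and $d_n\le d<d_{n+1}$, then $0\le g_{d_{n+1}}-\ell\le2^{-n}$. Hence $|\ell-\chi_n|<3\cdot2^{-n}$. If this happened for infinitely many $d$, it would happen for infinitely many $n$. After a rational affine change of variable, this contradicts Lemma A.4. ∎

## References

[1] H. Han, M. Maghenem, and R. G. Sanfelice, "Certifying the LTL formula p until q in hybrid systems," arXiv preprint, June 2021.

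[2] R. Goebel, R. G. Sanfelice, and A. R. Teel, *Hybrid Dynamical Systems: Modeling, Stability, and Robustness*. Princeton University Press, 2012.

[3] A. Tiwari, "Termination of linear programs," in *Proc. CAV*, 2004.

[4] T. Karimov, J. Ouaknine, and J. Worrell, "Termination is decidable for linear constraint loops over the reals," arXiv:2612.11770, 2026.

[5] J. Ouaknine, J. Sousa-Pinto, and J. Worrell, "On the polytope escape problem for continuous linear dynamical systems," in *Proc. HSCC*, 2017.

[6] J. D'Costa, E. Lefaucheux, J. Ouaknine, and J. Worrell, "How fast can you escape a compact polytope?" in *Proc. STACS*, 2020.

[7] T. A. Henzinger, P. W. Kopke, A. Puri, and P. Varaiya, "What's decidable about hybrid automata?" *J. Comput. Syst. Sci.*, vol. 57, 1998.

[8] V. D. Blondel, O. Bournez, P. Koiran, C. H. Papadimitriou, and J. N. Tsitsiklis, "Deciding stability and mortality of piecewise affine dynamical systems," *Theoret. Comput. Sci.*, vol. 255, 2001.

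[9] M. Korda, "Lyapunov stability of polynomial vector fields is undecidable," arXiv:2609.22058, 2026.

[10] I. O. Shevchenko, J. Liu, and X. Liu, "Global asymptotic stability of homogeneous polynomial vector fields is undecidable," arXiv:2610.12434, 2026.

[11] A. A. Ahmadi and R. M. Jungers, "Lower bounds on complexity of Lyapunov functions for switched linear systems," *Nonlinear Anal. Hybrid Syst.*, vol. 21, 2016.

[12] Y. Zhao, T. Zhao, and T. Gan, "Limits of polynomial converse Lyapunov theory: Global nonexistence and exponential degree complexity," arXiv:2612.03890, 2026.

[13] O. Bournez, "One polynomial field for every Euler step and the flow: Polynomial dynamics for P and PSPACE," arXiv:2610.40025, 2026.

[14] P. K. Hooper, "The undecidability of the Turing machine immortality problem," *J. Symbolic Logic*, vol. 31, 1966.

[15] J. Kari and N. Ollinger, "Periodicity and immortality in reversible computing," in *Proc. MFCS*, 2008.

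[16] E. Jeandel, "On immortal configurations in Turing machines," in *Proc. CiE*, 2012.

[17] C. Moore, "Generalized shifts: Unpredictability and undecidability in dynamical systems," *Nonlinearity*, vol. 4, 1991.

[18] E. D. Sontag, "Realization theory of discrete-time nonlinear systems: Part I, the bounded case," *IEEE Trans. Circuits Syst.*, vol. 26, 1979.

[19] M. Hochman and T. Meyerovitch, "A characterization of the entropies of multidimensional shifts of finite type," *Ann. of Math.*, vol. 171, 2010.

[20] C. Cai, A. R. Teel, and R. Goebel, "Smooth Lyapunov functions for hybrid systems, Part II: (Pre)asymptotically stable compact sets," *IEEE Trans. Autom. Control*, vol. 53, 2008.

[21] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.

[22] D. Handelman, "Representing polynomials by positive linear functions on compact convex polyhedra," *Pacific J. Math.*, vol. 132, 1988.

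[23] R. G. Downey and D. R. Hirschfeldt, *Algorithmic Randomness and Complexity*. Springer, 2010.
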